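# Learning convolution operators from a few pulses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how fast a convolution operator can be learned from $n$ noisy examples when each input is a superposition of at most $k$ translates of a pulse. We work in the model of Magnani, De Vito, Hennig and Rosasco, whose prediction bound for one narrow pulse and a kernel in $H^2$ is $n^{-4/5}$. For every fixed $k$ and every positive smoothness, we show that ridge regression has error $n^{-1+o(1)}$, whatever the law of the amplitudes and positions. We then prove lower bounds on the remaining factor. On the torus, the minimax error has order $1/n$ for one pulse and $\log n/n$ for two, but for four pulses it exceeds $(\log n)^C/n$ for every $C$. With $\log^4 n$ pulses, a power of $n$ is lost. On the group $\mathbb Z_m^{\mathbb N}$, the loss is polylogarithmic for every $k$ if and only if $m$ is a prime power.

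## 1. Introduction

A translation invariant system is often probed with short pulses. Its response is described by the model
$$Y_i=X_i*w_*+\epsilon_i,\qquad i=1,\dots,n,$$
where the signals live on a compact Abelian group $G$ and the kernel $w_*$ is unknown.

Magnani, De Vito, Hennig and Rosasco [17] analyze ridge regression in this model and interpret their bounds through the localization of the inputs. For $w_*\in H^2$ on the torus, they obtain the prediction rate $n^{-4/5}$ when each input is one narrow pulse at a random position, and $n^{-5/6}$ when it is one random frequency.

We ask how far the first rate can be improved, and whether the improvement survives when an input contains a few pulses, as happens with echoes or with several point sources. The answer depends on the number of pulses and on the arithmetic of $G$.

### 1.1. Related work

We know of no earlier minimax result for this class of inputs. The problem and the proofs draw on four lines of work.

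**Operator learning.** The analysis in [17] follows [6] and depends on the inputs through the eigenvalues of a covariance operator. Rates for diagonal operators are given in [8]. Zhang, Wang and Lu [21] prove minimax rates for learning kernels in operators, also in terms of eigenvalues. Their lower bounds concern white noise and similar laws. They do not apply to the $L^2$-valued noise of [17].

**Sensitivities and Cayley graphs.** Our upper bounds use a total sensitivity in the sense of [15]. For two pulses, it is essentially the quantity used to sparsify Cayley graphs. Sparsifiers of polylogarithmic size exist on every finite group [13], and of logarithmic size on Abelian groups [2]. Proposition A.6 is a counterpart of these results.

**Locally decodable codes.** Our four-pulse example uses the modular constructions of Barrington, Beigel and Rudich [1] and Grolmusz [12], together with the decoding polynomials of Efremenko [10]; see also [9, 20]. These combinatorial objects are not new. We transfer them to the torus and turn them into statistical lower bounds. We also use Behrend's spheres [3] and the polynomial method of Frankl and Wilson [11]. Upper bounds for the underlying matching vector families were obtained in [4] and recently improved in [18, 22]. Here we need a bound for arbitrary positions, arbitrary coefficients and approximate zeros.

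**Growth in groups.** That bound, Proposition A.7, combines the flattening argument of Bourgain and Gamburd [5] with an idea from the theory of harmonic functions: a mean value property and slow volume growth force low dimension [7, 14, 16].

### 1.2. Contribution

We show that the minimax exponent is $1$ for every fixed number of pulses, and that the estimator of [17] attains it with a smaller regularization parameter. On the torus we find the exact order of the error for one and two pulses.

These two cases suggest a general rate $(\log n)^{C(k)}/n$. Our main lower bound rules this out for every estimator, already at $k=4$. We also determine on which groups $\mathbb Z_m^{\mathbb N}$ such a rate does hold.

### Plan of the paper

Section 2 introduces the groups and Section 3 the model. Section 4 states and discusses the results, and Section 5 lists what remains open. The proofs are in the appendix.

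### Notation

We write $e(s)=e^{2\pi is}$ and $[b]=\{1,\dots,b\}$. For a subset $H$ of an Abelian group, $aH$ is the sumset $H+\dots+H$ with $a$ summands. Asymptotic notation refers to $n\to\infty$. Implied constants may depend on the group, on the smoothness and, when it is fixed, on $k$.

## 2. Background on groups and Fourier analysis

Let $G$ be a compact Abelian group with Haar probability measure $dt$ and dual group $\widehat G$. The Fourier coefficients of $x\in L^1$ are $\widehat x(\xi)=\int_G x(t)\overline{\xi(t)}\,dt$. They satisfy $|\widehat x(\xi)|\le\|x\|_1$ and $\widehat{x*w}=\widehat x\,\widehat w$. Throughout, $G$ is one of the following groups.

**Example 1 (Torus).** For $G=\mathbb T=\mathbb R/\mathbb Z$, the characters are $t\mapsto e(\xi t)$ with $\xi\in\mathbb Z$, and $|\xi|$ is the absolute value.

**Example 2 (Products of cyclic groups).** For $m\ge2$, let $G_m=\mathbb Z_m^{\mathbb N}$. The characters are $t\mapsto e(\xi\cdot t/m)$, where $\xi=(\xi_a)_{a\ge0}$ is a finitely supported sequence in $\{0,\dots,m-1\}$. We set $|\xi|=\sum_a\xi_am^a$. The characters with $|\xi|<m^h$ are those of the quotient $\mathbb Z_m^h$.

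In both cases, for each $L\ge1$ there is a pulse $\varphi$ with
$$\|\varphi\|_1=1,\qquad \widehat\varphi(\xi)\ge\tfrac12\quad\text{for }|\xi|\le L.\tag{1}$$
On $\mathbb T$, take the box $\frac1{2\delta}\mathbf 1_{[-\delta,\delta]}$ with $\delta=1/(4L)$. On $G_m$, take the normalized indicator of $\{t:t_0=\dots=t_{h-1}=0\}$ with $m^h>L$.

## 3. Learning convolution operators from pulses

### 3.1. Statistical model

We observe $n$ independent copies of a pair $(X,Y)$ of complex-valued signals with the following properties.

i) For some deterministic $\varphi$ with $\|\varphi\|_1\le1$,
$$X(t)=\sum_{u=1}^kc_u\,\varphi(t+t_u),\qquad\sum_{u=1}^k|c_u|\le1.\tag{2}$$
The amplitudes $c_u\in\mathbb C$ and positions $t_u\in G$ have an arbitrary joint law.

ii) The output is $Y=X*w_*+\epsilon$, where
$$\mathbb E[\epsilon\mid X]=0,\qquad\mathbb E\big[\|\epsilon\|_2^l\mid X\big]\le l!/2\quad\text{for all integers }l\ge2.\tag{3}$$

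This is the model of [17] with its constants set to one, restricted to inputs of the form (2). The space-localized input of [17, Example 4] has $k=1$.

We call a function
$$f(\xi)=\sum_{u=1}^kc_u\,\xi(t_u),\qquad \sum_u|c_u|\le1,$$
a *$k$-term sum*. Condition (2) says that $\widehat X=\widehat\varphi f$ for a random $k$-term sum $f$.

### 3.2. Hypothesis spaces

Fix $\beta>0$ and set $\widehat K_\xi=(1+|\xi|)^{-2\beta}$. Let $\mathcal H$ be the translation invariant Hilbert space with norm
$$\|w\|_{\mathcal H}^2=\sum_\xi|\widehat w(\xi)|^2/\widehat K_\xi.$$
On the torus, this is the Sobolev space $H^\beta$. We denote by $\mathcal P_k$ the set of laws of $(X,Y)$ that satisfy i) and ii) with $\|w_*\|_{\mathcal H}\le1$.

### 3.3. Ridge regression

Let $w_n$ minimize $\frac1n\sum_i\|X_i*w-Y_i\|_2^2+\lambda\|w\|^2_{\mathcal H}$, with $\lambda=6/n$. As in [17],
$$\widehat{w_n}(\xi)=\frac{\sum_i\widehat{Y_i}(\xi)\overline{\widehat{X_i}(\xi)}}{\sum_i|\widehat{X_i}(\xi)|^2+6/\widehat K_\xi}.\tag{4}$$
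This estimator does not use $k$, $\varphi$ or the law of the inputs.

## 4. Theoretical analysis of the minimax error

Put $p_\xi=\mathbb E|\widehat X(\xi)|^2$. The excess prediction error of a kernel $w$ is
$$\mathcal E(w)=\mathbb E\|X*(w-w_*)\|_2^2=\sum_\xi p_\xi\,|\widehat w(\xi)-\widehat{w_*}(\xi)|^2.$$
We compare the minimax error with the worst-case error of ridge regression:
$$\mathcal R_n(k)=\inf_{\widetilde w}\sup_{\mathcal P_k}\mathbb E\,\mathcal E(\widetilde w),\qquad\mathcal R_n^{\rm RR}(k)=\sup_{\mathcal P_k}\mathbb E\,\mathcal E(w_n).$$
The infimum runs over all estimators.

### 4.1. Main results

The first result identifies the exponent.

**Theorem 4.1.** *Let $G=\mathbb T$ or $G=G_m$. For every fixed $\beta>0$ and $k\ge1$,*
$$\frac1{256\,n}\le\mathcal R_n(k)\le\mathcal R_n^{\rm RR}(k)\le n^{-1+o(1)}.$$

The second concerns the factor $n^{o(1)}$ on the torus.

**Theorem 4.2.** *Let $G=\mathbb T$ and $\beta>0$.*

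*(a) One and two pulses have the rates*
$$\mathcal R_n(1)\asymp\mathcal R_n^{\rm RR}(1)\asymp\frac1n,\qquad\mathcal R_n(2)\asymp\mathcal R_n^{\rm RR}(2)\asymp\frac{\log n}n.$$

*(b) For each integer $r\ge2$ there is $c>0$ such that, for $k\ge2^r$ and all large $n$,*
$$\mathcal R_n(k)\ge\frac1n\exp\left(c\,\frac{(\log\log n)^r}{(\log\log\log n)^{r-1}}\right).\tag{5}$$
*In particular, $n\mathcal R_n(4)$ grows faster than every power of $\log n$.*

*(c) If $k\ge\log^4n$, then $\mathcal R_n(k)\ge n^{-1+\frac1{6\beta+2}-o(1)}$.*

The third shows that the factor depends on the group.

**Theorem 4.3.** *Let $G=G_m$ and $\beta>0$.*

*(a) If $m$ is a prime power, then for every fixed $k$,*
$$\mathcal R_n^{\rm RR}(k)\lesssim\frac{(\log n)^{4k(m-1)+2}}n.$$

*(b) If $m$ is divisible by $r\ge2$ distinct primes, then (5) holds for some $c>0$, all $k\ge2^r$ and all large $n$.*

The lower bounds hold even if the learner knows the law of $X$ and the conditional law of the noise. In Theorem 4.2(a,b), the pulse can be a box of any fixed half-width $0<\delta<1/2$; see Remark 1.

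### 4.2. Space and frequency localization

Take $G=\mathbb T$ and $\beta=2$, the smoothness considered in [17, Section 4.2]. The results read as follows.

| Pulses per input | Minimax prediction error |
|---|---|
| $1$ | $\asymp 1/n$ |
| $2$ | $\asymp\log n/n$ |
| any fixed $k\ge4$ | $n^{-1+o(1)}$, but larger than every $(\log n)^C/n$ |
| $\log^4n$ | at least $n^{-13/14-o(1)}$ |

For comparison, let $X$ be uniformly distributed on the characters of frequencies $0,\dots,D-1$, with $D=\lfloor n^{1/6}\rfloor$. The proof of Lemma A.2 applies with $A$ the identity matrix and $\widehat\varphi$ replaced by $1$. It gives a lower bound of order $n^{-5/6}$.

The upper bounds in [17] favor frequency localization for prediction. In the worst case the order is therefore the opposite one, for any bounded number of pulses.

### 4.3. Discussion

Condition (3) gives each example one unit of noise energy, to be shared among all frequencies. A single pulse always excites the frequencies in the same proportions, so noise spent on one frequency leaves the others more exposed.

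Several pulses can interfere. Suppose that there are $D$ frequencies and $D$ inputs, each of which cancels all but one of these frequencies. The noise can then follow the surviving frequency, and the error becomes $D/n$. The theorems measure how large $D$ can be with $k$ pulses.

This mechanism uses noise whose covariance depends on the input, as [17] allows. Such dependence is necessary for our lower bounds. If $\epsilon$ is independent of $X$, the proof of Proposition A.1 gives error at most $10/n$.

Theorem 4.3 shows that the smoothness class does not determine the answer. The weights $\widehat K_\xi$ form the same sequence on $G_2$, $G_3$ and $G_6\cong G_2\times G_3$. Four pulses cost a polylogarithmic factor on the first two groups, but not on the third.

## 5. Conclusion

For a bounded number of pulses, the prediction bound of [17] improves to $n^{-1+o(1)}$, and in general it cannot be improved to $\operatorname{polylog}(n)/n$.

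Two questions remain open on the torus. We do not know whether the loss for three pulses is polylogarithmic. For $k\ge4$, we do not know where $n\mathcal R_n(k)$ lies between the factor in (5) and $n^{o(1)}$.

## Appendix A. Proofs

### A.1. Probabilistic tools

Set $L_n=\lceil n^{1/(2\beta)}\rceil$. For a random $k$-term sum $f$, define
$$\rho(\xi)=\mathbb E|f(\xi)|^2+\frac1n,\qquad\mathcal N=\mathbb E\max_{|\xi|\le L_n}\frac{|f(\xi)|^2}{\rho(\xi)}.$$
We call $\mathcal N$ the *total sensitivity*. It has a maximum where the effective dimension used in [17] has a sum.

**Proposition A.1.** *Every law in $\mathcal P_k$ satisfies $\mathbb E\,\mathcal E(w_n)\le(7+4\mathcal N)/n$.*

*Proof.* Fix $\xi$. Put $p=p_\xi$, $\Lambda=\Lambda_\xi=6/\widehat K_\xi\ge6$ and $a_i=|\widehat{X_i}(\xi)|^2\in[0,1]$. Let $v_\xi(X)=\mathbb E[|\widehat\epsilon(\xi)|^2\mid X]$, so that $\sum_\xi v_\xi(X)\le1$. By (4),
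$$\mathbb E|\widehat{w_n}(\xi)-\widehat{w_*}(\xi)|^2=\mathbb E\,\frac{\Lambda^2|\widehat{w_*}(\xi)|^2+\sum_ia_iv_\xi(X_i)}{(\sum_ia_i+\Lambda)^2}.\tag{6}$$

Let $S=a_2+\dots+a_n$. For $s\ge0$ and $y=1-e^{-s}$, convexity gives $\mathbb Ee^{-sa_i}\le1-py\le e^{-py}$. Also $s\le y/(1-y)$. Hence
$$\mathbb E\frac1{(S+\Lambda)^{2}}=\int_0^\infty se^{-s\Lambda}\,\mathbb Ee^{-sS}\,ds\le\int_0^1y(1-y)^{\Lambda-2}e^{-(n-1)py}\,dy.$$
The last integral is at most $((n-1)p+\Lambda-2)^{-2}\le4(np+\Lambda)^{-2}$.

In (6), use symmetry to replace the sum in the numerator by $na_1v_\xi(X_1)$, and drop $a_1$ from the denominator. Multiply by $p$ and sum over $\xi$. Since $S$ is independent of $X_1$ and $4np\Lambda\le(np+\Lambda)^2$, we obtain
$$\mathbb E\,\mathcal E(w_n)\le\frac6n+4\,\mathbb E\sum_\xi v_\xi(X)\frac{|\widehat X(\xi)|^2}{np_\xi+\Lambda_\xi}.\tag{7}$$
For $|\xi|>L_n$, the last fraction is at most $1/(6n)$. For $|\xi|\le L_n$, it is at most $|f(\xi)|^2/(n\rho(\xi))$, because $|\widehat\varphi|\le1$. This proves the claim. If $v_\xi$ does not depend on $X$, then (7) is at most $10/n$. ∎

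A *separating system* of size $D$ and level $\alpha>0$ consists of $k$-term sums $f_1,\dots,f_D$ and distinct frequencies $\xi_1,\dots,\xi_D$ such that the matrix $A_{ij}=|f_i(\xi_j)|$ has diagonal entries at least $\alpha$ and all row and column sums at most $4$.

**Lemma A.2.** *Consider such a system, and suppose that some $\varphi$ with $\|\varphi\|_1\le1$ satisfies*
$$|\widehat\varphi(\xi_j)|^2\,\widehat K_{\xi_j}\ge\frac{D^2}{128\,n}\qquad\text{for all }j.\tag{8}$$
*Then $\mathcal R_n(k)\ge\alpha^2D/(256\,n)$. By (1), such a $\varphi$ exists whenever*
$$D^2\max_j(1+|\xi_j|)^{2\beta}\le n.\tag{9}$$

*Proof.* We use Assouad's method. Let $\theta^2=D/(128n)$. For $\sigma\in\{\pm1\}^D$, let $w_\sigma$ have Fourier coefficient $\sigma_j\theta/\widehat\varphi(\xi_j)$ at $\xi_j$ and zero elsewhere. By (8), $\|w_\sigma\|_{\mathcal H}\le1$.

Draw $i$ uniformly from $[D]$ and set
$$\widehat X=\widehat\varphi f_i,\qquad\epsilon(t)=\sum_j\sqrt{A_{ij}/4}\;\zeta_j\,\xi_j(t),$$
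where the $\zeta_j$ are independent standard complex Gaussians. The row sums and Jensen's inequality give $\mathbb E[\|\epsilon\|_2^l\mid i]\le\mathbb E|\zeta_1|^l\le l!/2$. Thus (3) holds. We reveal the index $i$ of each example to the learner.

Given $i$, the variables $\widehat Y(\xi_j)$ are independent Gaussians with mean $\sigma_j\theta f_i(\xi_j)$ and variance $A_{ij}/4$. If two sign vectors differ only at $j$, the Kullback–Leibler divergence between the sample laws is
$$\frac nD\sum_i16\,\theta^2A_{ij}\le\frac12.$$
By Pinsker's inequality, their total variation distance is at most $1/2$.

Now $|z-\theta|^2+|z+\theta|^2\ge2\theta^2$ for all $z\in\mathbb C$. So for uniform $\sigma$, every estimator $w$ satisfies
$$\mathbb E\,|\widehat\varphi(\xi_j)\widehat w(\xi_j)-\sigma_j\theta|^2\ge\theta^2/2.$$
Since $p_{\xi_j}\ge|\widehat\varphi(\xi_j)|^2\alpha^2/D$, summing over $j$ gives $\mathbb E\,\mathcal E(w)\ge\alpha^2\theta^2/2$. ∎

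In the other direction, a large total sensitivity produces a nearly diagonal matrix.

**Lemma A.3.** *There is an absolute constant $C$ with the following property. Let $n\ge3$, let $M\ge1$ be an integer, and suppose that $\mathcal N\ge CM^4\log^2n$. Then there are $k$-term sums $f_1,\dots,f_M$ and frequencies $\xi_1,\dots,\xi_M$ with $|\xi_j|\le L_n$ and*
$$|f_i(\xi_i)|^2\ge\frac1n,\qquad|f_i(\xi_j)|\le\frac{|f_i(\xi_i)|}{2M}\quad(i\ne j).\tag{10}$$

*Proof.* Let $\xi_f$ attain the maximum in the definition of $\mathcal N$. Outcomes with $|f(\xi_f)|^2<1/n$ contribute at most $1$. The others split into $O(\log^2n)$ events of the form
$$E=\{a\le|f(\xi_f)|^2<2a,\quad b\le\rho(\xi_f)<2b\},\qquad a,b\ge1/n.$$
If $C$ is large enough, one of them has $\mathbb P(E)\,a/b\ge8M^4$.

Draw $f_1,\dots,f_M$ independently from the law of $f$ given $E$, and put $\xi_j=\xi_{f_j}$. For $i\ne j$,
$$\mathbb E\big[|f_i(\xi_j)|^2\mid f_j\big]\le\frac{2b}{\mathbb P(E)}\le\frac a{4M^4}.$$
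Hence some outcome has $\sum_{i\ne j}|f_i(\xi_j)|^2\le a/(4M^2)$, which gives (10). ∎

### A.2. Algebraic tools

The next two lemmas are known [1, 11, 12]. We prove them in the form needed here. Define the integer-valued polynomial
$$B_Q(d)=\sum_{j=0}^{Q-1}(-1)^j\binom dj.$$

**Lemma A.4.** *Let $Q$ be a power of a prime $q$ and let $d\in\mathbb Z$. Modulo $q$, the number $B_Q(d)$ is $1$ if $Q\mid d$, and $0$ otherwise.*

*Proof.* The number $B_Q(d)$ is the coefficient of $z^{Q-1}$ in the power series $(1-z)^{d-1}$. Since $(1-z)^Q\equiv1-z^Q\pmod q$, its residue is $Q$-periodic in $d$. The coefficient is $1$ for $d=0$ and $0$ for $1\le d<Q$. ∎

**Lemma A.5.** *Let $q=q_1\cdots q_r$ be a product of distinct primes and let $b\ge2$ be an integer. For some $h\le b^{2qb^{1/r}}$, there are vectors $U_x\in\{0,\dots,q-1\}^h$ and $V_x\in\{0,1\}^h$, indexed by $x\in[b]^b$, such that:*

- *$U_x\cdot V_y$ is $0$ or $1$ modulo each $q_s$;*
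- *$U_x\cdot V_y\equiv1\pmod q$ if and only if $x=y$.*

*Proof.* Let $Q_s$ be the least power of $q_s$ that exceeds $b^{1/r}$, and let $Q=\max_sQ_s\le qb^{1/r}$. The coordinates are the pairs $(T,z)$ with $T\subset[b]$, $|T|<Q$ and $z\in[b]^T$. There are at most $b^{2Q}$ of them.

Set $V_y(T,z)=\mathbf 1[y|_T=z]$. By the Chinese remainder theorem, choose $U_x$ so that for every $s$,
$$U_x(T,z)\equiv(-1)^{|T|}\,\mathbf 1[|T|<Q_s]\,\mathbf 1[x_a\ne z_a\text{ for all }a\in T]\pmod{q_s}.$$
If $d$ is the Hamming distance between $x$ and $y$, then $U_x\cdot V_y\equiv B_{Q_s}(d)\pmod{q_s}$. Since $Q_1\cdots Q_r>b\ge d$, all the $Q_s$ divide $d$ only when $d=0$. Lemma A.4 gives both claims. ∎

### A.3. Bounds on the total sensitivity

**Proposition A.6.** *If $G=\mathbb T$ and $k=2$, then $\mathcal N\le2+256\log(9L_n)$.*

*Proof.* Write $L=L_n$. Only $|f|$ matters, so we may assume that $f(\xi)=c_1+c_2e(\xi t)$. For $y\in\mathbb Z$, put
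$$g(y)=|c_2|\,|1-e(yt)|,\qquad\psi(y)=\mathbb E\,g(y)^2.$$
Let $\xi_0$ minimize $\rho$ on $[-L,L]$. Since $|f(\xi)-f(\xi_0)|=g(\xi-\xi_0)$, for $|\xi|\le L$ we have
$$\frac{|f(\xi)|^2}{\rho(\xi)}\le\frac{2|f(\xi_0)|^2}{\rho(\xi_0)}+\frac{2g(\xi-\xi_0)^2}{\rho(\xi)},\qquad\psi(\xi-\xi_0)\le4\rho(\xi).\tag{11}$$

For $s\ge0$, define a deterministic, even probability measure on $\mathbb Z$ by
$$\nu_s(y)=\frac{e^{-\Phi_s(y)}}{Z(s)},\qquad\Phi_s(y)=s\psi(y)+\frac{y^2}{16L^2}.$$
The normalizing constant satisfies $1\le Z(s)\le Z(0)\le1+4\sqrt\pi L\le9L$.

The inequality $(1-\cos a)(1-\cos b)\ge0$ gives
$$\Phi_s(y+j)+\Phi_s(y-j)\le2\Phi_s(y)+2\Phi_s(j).$$
By evenness, the divergence between $\nu_s$ and its translate by $j$ is therefore
$$\sum_y\nu_s(y)\big(\Phi_s(y+j)-\Phi_s(y)\big)\le\Phi_s(j).$$

Take $j=\xi-\xi_0$ and $0\le s\le1/(16\rho(\xi))$. Then $\Phi_s(j)\le1/2$, and Pinsker's inequality yields $\sum_y\min\{\nu_s(y),\nu_s(y+j)\}\ge1/2$. Sum the inequality $g(j)^2\le2g(y)^2+2g(y+j)^2$ against these minima. This gives $g(j)^2\le8\sum_y\nu_s(y)g(y)^2$. Integrating over the allowed values of $s$,
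$$\frac{g(\xi-\xi_0)^2}{\rho(\xi)}\le128\int_0^\infty\sum_y\nu_s(y)g(y)^2\,ds.$$
The integral does not depend on $\xi$. Its expectation is $-\int_0^\infty(\log Z)'(s)\,ds\le\log(9L)$. Now use (11). ∎

For general $k$, we show that the matrix in (10) cannot have polynomial size. The proof merges two terms at a time, so we allow the coefficients to be matrices of low rank.

A *$\kappa$-approximate group* is a symmetric set $H\ni0$ such that $2H$ is covered by at most $\kappa$ translates of $H$. It satisfies $|aH|\le\kappa^{a-1}|H|$. Norms and convolutions on finite groups below use counting measure.

**Proposition A.7.** *Fix $k\ge0$ and $c>0$. There is no sequence $n\to\infty$ along which one can find*

- *a finite Abelian group $\Gamma$ with $|\Gamma|\le n^{O(1)}$, and an index set $I$ with $n^c\le|I|\le n^{O(1)}$,*
- *characters $\xi_j$ of $\Gamma$ and points $t_{iu}\in\Gamma$, for $i,j\in I$ and $1\le u\le k$,*
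- *$I\times I$ matrices $C^1,\dots,C^k$ of rank at most $n^{o(1)}$, with entries of modulus at most $n^{O(1)}$,*

*such that the matrix $F_{ij}=\sum_uC^u_{ij}\,\xi_j(t_{iu})$ satisfies $|F_{ij}-\delta_{ij}|\le n^{-c}$ for all $i,j$.*

*Proof.* The case $k=0$ is clear. Given such data with $k\ge1$ terms, we construct data with $k-1$ terms and with $c/2$ in place of $c$. The result then follows by induction.

To *refine* the data means to pass to a subsequence and replace $I$ by a subset of size at least $n^{-o(1)}|I|$, keeping the corresponding principal submatrices.

*Step 1: place the differences in smallest approximate groups.* Fix $u\ne v$ and put $z_i=t_{iu}-t_{iv}$. Consider the exponents $\omega\ge0$ for which, after some refinement, all $z_i$ lie in one translate of an $n^{o(1)}$-approximate group $H$ with $|H|\le n^{\omega+o(1)}$.

Such exponents exist, since $H=\Gamma$ is allowed. Their infimum is attained. Indeed, take exponents tending to it. From the $l$-th refinement keep one value of $n$, larger than those already kept, for which the three $o(1)$ terms are below $1/l$. We pass to a refinement that attains the least exponent $\omega$.

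We claim that the following holds after any further refinement. Let $\nu$ be the law of $z_i-z_{i'}$ for independent uniform $i,i'\in I$. Then for every integer sequence $R=R(n)\to\infty$,
$$|H|\,\|\nu^{*R}\|_2^2\le n^{o(1)}.\tag{12}$$

The norms $\|\nu^{*2^a}\|_2$ are nonincreasing in $a$ and lie in $[|\Gamma|^{-1/2},1]$. So for some $a$ with $2^{a+1}\le R$, the measure $\nu'=\nu^{*2^a}$ satisfies $\|\nu'*\nu'\|_2\ge n^{-o(1)}\|\nu'\|_2$. Theorem A.8 gives an $n^{o(1)}$-approximate group $H'$ such that
$$|H'|\le n^{o(1)}\|\nu^{*R}\|_2^{-2}$$
and some translate of $H'$ has $\nu'$-measure at least $n^{-o(1)}$.

Now $\nu'$ is the law of $z_i$ plus an independent variable. Hence some translate of $H'$ contains $z_i$ for at least $n^{-o(1)}|I|$ indices. Minimality of $\omega$ forces $|H'|\ge n^{\omega-o(1)}$, and (12) follows.

We perform this step for each ordered pair $(u,v)$ in turn.

*Step 2: find two correlated terms.* Stack the matrices $C^u$ and take a singular value decomposition. This gives $C^u_{ij}=b_j^*a_{iu}$, with vectors in $\mathbb C^d$, where $d\le n^{o(1)}$, $|b_j|\le1$ and $|a_{iu}|\le n^{O(1)}$. Put
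$$Q=\mathrm{Id}+\sum_{i\in I}\sum_ua_{iu}a_{iu}^*,\qquad\tau=\frac{2\log\det Q}{|I|}\le\frac{n^{o(1)}}{|I|}.$$

Keep $\tau$ fixed. While some $i$ has $\sum_u|Q^{-1/2}a_{iu}|^2>\tau$, remove it from $I$ and update $Q$. Each removal multiplies $\det Q$ by at most $e^{-\tau}$, because $\det(\mathrm{Id}-S)\le e^{-\operatorname{Tr}S}$ for $0\le S\le\mathrm{Id}$. Since $\det Q\ge1$ throughout, at least half of the indices remain.

With the final $Q$, replace $a_{iu}$ by $Q^{-1/2}a_{iu}$ and $b_j$ by $Q^{1/2}b_j$. The matrices $C^u$ do not change, and now
$$\sum_u|a_{iu}|^2\le\tau,\qquad\sum_{i\in I}\sum_u|C^u_{ij}|^2\ge|b_j|^2-1.\tag{13}$$

From $1/4\le|F_{jj}|^2\le k\tau|b_j|^2$ we get $|b_j|^2\ge n^{-o(1)}|I|$. Therefore, uniformly in $j\in I$,
$$\sum_{i\in I}|F_{ij}|^2\le4+|I|n^{-2c}=o(|b_j|^2).$$
Expand the square on the left. By (13), the terms with $u=v$ sum to at least $|b_j|^2-1$. The cross terms must cancel them, so for large $n$,
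$$\Big|\sum_{u\ne v}b_j^*\Big(\sum_{i\in I}\xi_j(t_{iu}-t_{iv})\,a_{iu}a_{iv}^*\Big)b_j\Big|\ge\frac{|b_j|^2}2.$$

For $k=1$ this is already a contradiction. Otherwise, for each $j$, one of the $d\times d$ matrices in parentheses has an entry of modulus at least $1/(2k^2d)$. The same pair $(u,v)$ and the same entry work for all $j$ in a set $J\subset I$ with $|J|\ge|I|/(kd)^2$. Along a subsequence, the pair does not depend on $n$.

The entries of $a_{iu}a_{iv}^*$ have modulus at most $\tau$. So with $z_i=t_{iu}-t_{iv}$, there are weights $|\theta_i|\le1$ and a number $\gamma\ge n^{-o(1)}$ such that
$$\gamma_j:=\Big|\frac1{|I|}\sum_{i\in I}\theta_i\,\xi_j(z_i)\Big|^2\ge\gamma\qquad\text{for all }j\in J.$$

*Step 3: approximate $\xi_j(z_i)$ by a matrix of low rank.* By Step 1, all $z_i$ lie in a set $x+H$, where $H$ is a $\kappa$-approximate group with $\kappa\le n^{o(1)}$. Choose integers $R\to\infty$ so slowly that $R$, $\kappa^{R^2}$ and $\gamma^{-R^2}$ are all $n^{o(1)}$. Define
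$$\mu=\frac1{|I|^2}\sum_{i,i'\in I}\theta_i\overline{\theta_{i'}}\,\delta_{z_i-z_{i'}},\qquad g=\mu^{*R},\qquad W=2RH.$$
Then $g$ is supported on $W$ and $|g|\le\nu^{*R}$. Moreover, $\sum_sg(s)\xi_j(s)=\gamma_j^R$.

For $1\le a\le R$, define
$$P_a:\ell^2((a+1)W)\to\ell^2(aW),\qquad(P_a\psi)(t)=\sum_sg(s)\psi(t+s).$$
By (12), their Hilbert–Schmidt norms satisfy
$$\|P_a\|_{\rm HS}^2=|aW|\,\|g\|_2^2\le\kappa^{2R^2}|H|\,\|\nu^{*R}\|_2^2\le n^{o(1)}.$$

Split the singular values of $P_a$ at $n^{-1/\sqrt R}$. This writes $P_a=P_a'+P_a''$, where $\|P_a''\|\le n^{-1/\sqrt R}$ and
$$\operatorname{rank}P_a'\le n^{2/\sqrt R}\|P_a\|_{\rm HS}^2\le n^{o(1)},$$
uniformly in $a$. In the identity
$$P_1\cdots P_R=P_1''\cdots P_R''+\sum_{a=1}^RP_1''\cdots P_{a-1}''\,P_a'\,P_{a+1}\cdots P_R,$$
the first term on the right has norm at most $n^{-\sqrt R}$, and the sum has rank at most $n^{o(1)}$.

Characters are reproduced up to a scalar:
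$$P_1\cdots P_R\big(\xi_j|_{(R+1)W}\big)=\gamma_j^{R^2}\,\xi_j|_W.$$
Hence all the vectors $\xi_j|_W$, $j\in J$, lie within $\ell^2$-distance
$$\gamma^{-R^2}n^{-\sqrt R}|\Gamma|^{1/2}\le n^{O(1)-\sqrt R}$$
of one subspace of dimension at most $n^{o(1)}$. We have $\xi_j(z_i)=\xi_j(x)\,\xi_j(z_i-x)$ and $z_i-x\in W$. So there is a matrix $Z$ of rank at most $n^{o(1)}$ with
$$|\xi_j(z_i)-Z_{ij}|\le n^{O(1)-\sqrt R}\qquad(i\in I,\ j\in J).$$

*Step 4: merge the two terms.* On $J\times J$, replace
$$C^u_{ij}\,\xi_j(t_{iu})+C^v_{ij}\,\xi_j(t_{iv})\qquad\text{by}\qquad\big(C^u_{ij}Z_{ij}+C^v_{ij}\big)\,\xi_j(t_{iv}).$$
The rank of an entrywise product is at most the product of the ranks. Thus the new coefficient matrix has rank at most $n^{o(1)}$, and its entries have modulus at most $n^{O(1)}$.

Each entry of $F$ changes by at most $n^{O(1)-\sqrt R}$, which is eventually smaller than every fixed power of $1/n$. Also $|J|\ge n^{c/2}$ for large $n$. These are the required data with $k-1$ terms. ∎

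### A.4. Proofs of the main results

**Proof of Theorem 4.1.** For the lower bound, apply Lemma A.2 with $D=1$, $f_1=1$ and the trivial character.

Suppose that the upper bound fails. By Proposition A.1, there are $0<c<1$ and a sequence of laws with $\mathcal N\ge n^{5c}$ along some sequence $n\to\infty$. Lemma A.3 gives (10) with $M=\lceil n^c\rceil$.

Write $f_i(\xi)=\sum_uc_{iu}\xi(t_{iu})$ and set $C^u_{ij}=c_{iu}/f_i(\xi_i)$. These matrices have rank at most one and entries of modulus at most $\sqrt n$. The resulting matrix $F$ satisfies $|F_{ij}-\delta_{ij}|\le n^{-c}/2$.

On $G_m$, all the characters involved factor through $\Gamma=\mathbb Z_m^h$, where $h$ is least with $m^h>L_n$. On $\mathbb T$, round each $t_{iu}$ to the subgroup $\Gamma$ of order $n^2L_n$. This changes each entry of $F$ by at most $\pi n^{-3/2}$. In both cases we contradict Proposition A.7. ∎

**Proof of Theorem 4.2.** *(a)* For $k=1$, the modulus $|f(\xi)|$ does not depend on $\xi$, so $\mathcal N\le1$. Propositions A.1 and A.6 now give both upper bounds. The lower bound for $k=1$ is in Theorem 4.1.

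For $k=2$, take $D=\lfloor(\log_2n)/(4\beta+4)\rfloor$ and
$$f_i(\xi)=\frac{1-e(2^{-i}\xi)}2,\qquad\xi_j=2^{j-1},\qquad i,j\in[D].$$
Then $A_{ij}=|\sin(\pi2^{j-i-1})|$. This is $0$ for $j>i$, is $1$ for $j=i$, and is at most $\pi2^{j-i-1}$ for $j<i$. All row and column sums are at most $1+\pi/2$. Condition (9) holds for large $n$, and Lemma A.2 applies.

*(b)* Let $q$ be the product of the first $r$ primes. Apply Lemma A.5 with
$$b=\left\lfloor\Big(\frac{\log\log n}{4qr\log\log\log n}\Big)^r\right\rfloor,$$
and put $D=b^b$. For large $n$,
$$h\le\sqrt{\log n},\qquad\log D\asymp\frac{(\log\log n)^r}{(\log\log\log n)^{r-1}}.\tag{14}$$

Let $S$ be the set of the $2^r-1$ residues modulo $q$, other than $1$, that are $0$ or $1$ modulo each prime factor of $q$. Put
$$P(z)=\prod_{s\in S}\frac{z-e(s/q)}2,\qquad\alpha=|P(e(1/q))|>0.$$
The polynomial $P$ has $2^r$ coefficients, whose moduli sum to at most one. By Lemma A.5,
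$$\big|P\big(e(U_x\cdot V_y/q)\big)\big|=\alpha\,\delta_{xy}.\tag{15}$$

To realize these inner products on the torus, let $B=q\lceil2^{r+5}hD/\alpha\rceil$ and define
$$\xi_y=\sum_{a=0}^{h-1}V_y(a)B^a,\qquad t_x=\frac1q\sum_{a'=0}^{h-1}U_x(a')B^{-a'},\qquad f_x(\xi)=P(e(\xi t_x)).$$
Each $f_x$ is a $2^r$-term sum. The $\xi_y$ are distinct integers in $[0,B^h)$.

In the product $\xi_yt_x$, the terms with $a>a'$ are integers. Those with $a=a'$ sum to $U_x\cdot V_y/q$. The others sum to at most $2h/B$. The map $s\mapsto P(e(s))$ is $2^{r+1}\pi$-Lipschitz, so (15) gives
$$\big|\,|f_x(\xi_y)|-\alpha\,\delta_{xy}\big|\le\frac{\alpha}{2D}.$$
We have a separating system of size $D$ and level $\alpha/2$. By (14), both $D$ and $B^h$ are $n^{o(1)}$, so (9) holds. Lemma A.2 gives (5).

*(c)* Let $h\ge4$. The squared Euclidean norm takes at most $h^3$ values on $\{0,\dots,h-1\}^h$. So we can choose $D=h^{h-3}$ vectors of equal norm in this set. For these vectors, put $B=8h^3$ and
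$$\xi_y=\sum_{a=0}^{h-1}y_aB^a,\qquad t_x=\frac1{2h^3}\sum_{a=0}^{h-1}x_aB^{-a}.$$
Expanding as in (b), we find that $(\xi_x-\xi_y)t_x$ equals $(x-y)\cdot x/(2h^3)$ modulo one, up to an error of at most $1/(8h^3)$.

For $x\ne y$, the number $(x-y)\cdot x=|x-y|^2/2$ is an integer in $[1,h^3/2]$. Hence $(\xi_x-\xi_y)t_x$ is at distance at least $1/(4h^3)$ from $\mathbb Z$. At every point $s$ that far from $\mathbb Z$, the function
$$\Delta(s)=\frac1{4h^3}\sum_{a=0}^{4h^3-1}e(as)$$
has modulus at most $1/2$. Set
$$f_x(\xi)=\Delta\big((\xi-\xi_x)t_x\big)^{\lceil\log_2D\rceil}.$$
Then $f_x(\xi_x)=1$ and $|f_x(\xi_y)|\le1/D$ for $y\ne x$. Each $f_x$ has at most $4h^4\log_2h$ terms, and the moduli of its coefficients sum to one.

Take the largest $h$ with $D^2B^{2\beta h}\le n$, so that (9) holds. Then $h\log h\sim(\log n)/(6\beta+2)$. It follows that $D=n^{1/(6\beta+2)-o(1)}$ and $4h^4\log_2h=o(\log^4n)$. Lemma A.2 completes the proof. ∎

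**Remark 1.** Fix $0<\delta<1/2$, and let $\varphi$ be the box of half-width $\delta$, so that $\widehat\varphi(\xi)=\sin(2\pi\delta\xi)/(2\pi\delta\xi)$. We have
$$|\sin(2\pi\delta\xi)|+|\sin(2\pi\delta(\xi+1))|\ge|\sin(2\pi\delta)|>0.$$
If necessary, replace every $\xi_j$ by $\xi_j+1$ and every $f_i(\xi)$ by $f_i(\xi-1)$. At least half of the indices then satisfy $|\widehat\varphi(\xi_j)|\ge c_\delta/(1+|\xi_j|)$, with $c_\delta>0$. They form a separating system. In parts (a) and (b), $D^2\max_j(1+|\xi_j|)^{2\beta+2}=o(n)$, so (8) holds with this fixed pulse for large $n$.

**Proof of Theorem 4.3.** *(a)* Let $m$ be a power of the prime $q$, and let $h=O(\log n)$ be least with $m^h>L_n$. Consider a system of size $M$ satisfying (10). Regard its frequencies $\xi_j$, and the first $h$ coordinates of its positions $t_{iu}$, as integer vectors.

For $i\ne j$ we have $f_i(\xi_j)\ne f_i(\xi_i)$. Thus $t_{iu}\cdot(\xi_j-\xi_i)\not\equiv0\pmod m$ for some $u$. By Lemma A.4, the integer matrix with entries
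$$\prod_{u=1}^kB_m\big(t_{iu}\cdot(\xi_j-\xi_i)\big)$$
is the identity modulo $q$. It therefore has rank $M$ over $\mathbb Q$.

Each row lists the values at $\xi_1,\dots,\xi_M$ of a polynomial of degree at most $k(m-1)$ in $h$ variables. Hence $M\le(h+1)^{k(m-1)}$. Lemma A.3 gives $\mathcal N\lesssim(\log n)^{4k(m-1)+2}$, and Proposition A.1 gives the claim.

*(b)* Let $q$ be a product of $r$ distinct primes dividing $m$. Define $b,D,h,U_x,V_y$ and $P$ as in the proof of Theorem 4.2(b). Pad the vectors with zeros and set
$$\xi_y=V_y,\qquad t_x=\frac mq\,U_x,\qquad f_x(\xi)=P(\xi(t_x)).$$
By (15), this is a separating system of size $D$ and level $\alpha$. Since $|\xi_y|<m^h=n^{o(1)}$, condition (9) holds for large $n$. Lemma A.2 and (14) give (5). ∎

### A.5. Technical results

We used Pinsker's inequality, $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$, and the following weighted form of the Balog–Szemerédi–Gowers theorem. It originates in [5] and is proved in [19], in the treatment of the Bourgain–Gamburd expansion machine.

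**Theorem A.8.** *There is an absolute constant $C$ with the following property. Let $\nu$ be a symmetric probability measure on a finite Abelian group, and suppose that $\|\nu*\nu\|_2\ge\|\nu\|_2/\kappa$ with $\kappa\ge2$. Then there are a $\kappa^C$-approximate group $H$ and a point $x$ such that*
$$|H|\le\kappa^C\|\nu\|_2^{-2},\qquad\nu(x+H)\ge\kappa^{-C}.$$
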